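# Predicting Reliability From One Random Test Form: A Sharp Limit on the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reliabilities of long random test forms follow a Spearman-Brown curve that is fixed by one constant of the item pool. This article determines how well that constant can be estimated from a single administration of $n$ randomly sampled items to $N$ randomly sampled persons. It is assumed that item scores lie in $[0,1]$, that errors are conditionally independent, and that universe-score variance plus mean error variance is bounded away from zero. With $\nu=\min(n,N)$, the minimax mean absolute error over pools with at most $d\ge2$ linear factors is shown to be of order $\min\{1,d/(\nu\log\nu)\}+1/\sqrt\nu$. Uniformly consistent prediction is thus possible if and only if $d=o(\nu\log\nu)$. This range includes pools with more factors than items, where the Ledermann bound is exceeded and the greatest lower bound can be inconsistent. For monotone items with independent normal traits and simple structure, the threshold for the number of traits is $n\log n$, provided that $N\ge n$. Without simple structure, and with $n$ and $N$ polynomially related, it lies between the orders $(\log\nu/\log\log\nu)^2$ and $(\log\nu)^2$.

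Keywords: reliability, Spearman-Brown, random parallel, dimensionality, greatest lower bound, Ledermann bound, minimax estimation.

## Predicting Reliability From One Random Test Form

According to Spearman (1910) and Brown (1910), a test of $m$ parallel components, each with reliability $x$, has reliability

$$SB(x,m)=\frac{mx}{1+(m-1)x}.$$

Ellis (2023; see also Ellis & Sijtsma, 2024) showed that in long tests random sampling of items can take the place of parallelism. If $\rho(\boldsymbol S_m)$ is the reliability of a random form of $m$ items, then under regularity conditions

$$SB\left(\rho(\boldsymbol S_m),\frac1m\right)\to\rho_*$$

with probability 1, where $\rho_*$ depends only on the item pool. This holds whatever the dimensionality of the pool. The constant $\rho_*$ is what a test maker needs for planning, because on the limiting curve the length required for a given reliability is proportional to $(1-\rho_*)/\rho_*$.

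Ellis asked whether the accuracy of the prophecy depends on dimensionality, and he studied this for a test maker who knows the true reliability of the initial form. He pointed out that his theorem makes no claim about estimates. An actual test maker has only a matrix of item scores, from which true variance and error variance must still be separated. When can the prophecy be made from these data, by any method at all?

It will be shown that dimensionality now matters, and exactly how much. Suppose that item scores are bounded, errors are conditionally independent, and the denominator of $\rho_*$ stays away from zero. If the true scores have at most $d\ge 2$ linear factors, and $\nu$ is the smaller of the numbers of items and persons, then the smallest attainable worst-case error has order

$$\min\left\{1,\frac{d}{\nu\log\nu}\right\}+\frac1{\sqrt\nu}.$$

One might expect that reliability cannot be recovered once there are more factors than items. Under random sampling it can, even if the number of factors per item tends to infinity, provided that this growth is slow enough.

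The next section reviews earlier work. After a section with definitions and an example, an estimator is constructed and two theorems establish its optimality. A third theorem treats the number of latent traits in item response theory (IRT). All proofs are in the appendix.

## Dimensionality in Earlier Work on Reliability Estimation

In factor analysis, the error variances of $n$ items are generically identified if the number of factors is below the bound $(2n+1-\sqrt{8n+1})/2$ of Ledermann (1937), and generically not identified above it (Bekker & ten Berge, 1997; Shapiro, 1985). This bound is less than $n$. Guttman (1956) showed that squared multiple correlations approach the communalities if the number of factors per item tends to zero. Singular value thresholding recovers the matrix of true scores when its approximate rank is small compared with $\nu$ (Chatterjee, 2015; see Zhang et al., 2020, for IRT). All of these results need fewer factors than items.

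Without assumptions on dimensionality, one turns to lower bounds. The greatest lower bound (glb) of Jackson and Agunwamba (1977) is the smallest reliability compatible with the item covariance matrix. Its sampling bias is well known (Shapiro & ten Berge, 2000), but in the population it is the best bound that is valid for each form separately. It makes no use of random sampling of items, and it will be seen that this entails a loss.

The methods below have their origin outside psychometrics. Good and Toulmin (1956) inferred the number of unseen species from the species that were seen. Valiant and Valiant (2011) showed that properties such as the entropy of a distribution on $d$ points can be estimated from about $d/\log d$ observations. Jiao et al. (2015) and Wu and Yang (2016, 2019) obtained sharp rates by polynomial approximation and moment matching, a strategy that goes back to Lepski et al. (1999). That strategy is followed here, and the lower bound in Theorem 2 adapts their construction.

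Estimation of spectral moments by products along cycles is taken from Li et al. (2014) and Kong and Valiant (2017). The closest results are those of Kong and Valiant (2018) and Thépaut and Verzelen (2021). The former estimate residual variance in regression with more predictors than observations, where the predictors are observed linear combinations of independent variables. The latter estimate Schatten norms of a matrix observed with noise of known variance. In the present problem the factors are unobserved and have an arbitrary joint distribution, and the error variance is unknown and may vary with both item and person. The main new step is Lemma 3, which removes the strong factors in such a way that cycles of logarithmic length remain stable.

## Notation and General Assumptions

### Definition of the Item Pool

A *pool* consists of a distribution $P$ on a set of items $\Omega$, a latent variable $\Theta$ with distribution $Q$, and for each pair $(\omega,\theta)$ a score distribution on $[0,1]$ that depends measurably on the pair. The spaces are standard Borel and otherwise arbitrary. Let $t(\omega,\theta)$ and $v(\omega,\theta)$ be the mean and variance of the score distribution. The item true score, item error variance, and universe score are

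$$T_\omega=t(\omega,\Theta),\qquad \varepsilon^2(\omega)=\mathbb E\,v(\omega,\Theta),\qquad T_\infty=\int T_\omega\,dP(\omega).$$

### Assumption of Random Selection of Items and Persons

Items $R_1,R_2,\dots$ are drawn from $P$ and persons $\Theta_1,\Theta_2,\dots$ from $Q$, all independently. Given these, the scores $X_{ip}$ are independent, each with the distribution belonging to $(R_i,\Theta_p)$. The test maker observes only the scores with $i\le n$ and $p\le N$, and an *estimator* is any measurable function of them. The value $N=\infty$ is allowed; it amounts to knowing the joint distribution of the $n$ item scores. Throughout, $\nu=\min(n,N)\ge4$.

### Definition of Reliability

For the form $\boldsymbol S_m=(R_1,\dots,R_m)$, let $V_m$ be the variance over persons of $T_{\boldsymbol S_m}=\sum_{i\le m}T_{R_i}/m$, and let $\psi_m=\sum_{i\le m}\varepsilon^2(R_i)/m$. As in Ellis (2023), the reliability and the *rescaled reliability* of the form are

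$$\rho(\boldsymbol S_m)=\frac{V_m}{V_m+\psi_m/m},\qquad SB\left(\rho(\boldsymbol S_m),\frac1m\right)=\frac{V_m}{V_m+\psi_m}.$$

The convention $0/0=0$ is used. Put

$$u=\operatorname{var}(T_\infty),\qquad \psi=\mathbb E\,\varepsilon^2(R_1),\qquad \rho_*=\frac{u}{u+\psi}.$$

It is assumed that $u+\psi>0$. A pool is called *nondegenerate* if $u+\psi\ge1/50$. A smaller positive cutoff would change only the constants in the results.

### Definition of the Number of Factors

For square integrable functions $F_1,\dots,F_d$ of $\Theta$, regress each $T_\omega$ linearly on them, with an intercept, and average the residual variance over the pool. Let $\delta(d)$ be the infimum of this average over all $F_1,\dots,F_d$. The pool has *at most $d$ linear factors* if $\delta(d)=0$. In every pool $\delta(d)\to0$ as $d\to\infty$, because $t$ is square integrable.

This is dimensionality in the sense of linear factor analysis. In a nonlinear IRT model the number of linear factors can exceed the number of latent traits.

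An estimator is *uniformly consistent* over a sequence of classes of pools if its largest mean absolute error over the class tends to zero. The letters $C$ and $c$ denote positive absolute constants, whose values may differ between occurrences.

### Example

Suppose that half of the items are binary with success probability $\Phi(\Theta_0)$, where $\Phi$ is the normal distribution function. The other half are spread evenly over 1000 minor traits and have success probabilities $\Phi(\Theta_s)$. All traits are independent standard normal. Then $u\approx1/48$, $\psi=1/6$, and $\rho_*\approx1/9$. If the second half consisted of coin tosses instead, then $\rho_*=1/11$. A reliability of .99 would require about 790 items in the first pool and 990 in the second.

In a form of 200 items from the first pool, about 90% of the minor items share their trait with no other item. Such an item is indistinguishable from a coin toss, however many persons are tested. About five pairs of items do share a minor trait, however. Under random sampling, the numbers of pairs, triples, and larger groups carry information about the isolated items. The estimator below extracts this information without assuming that the items form groups.

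## Theorems on Prediction From a Single Test Form

### Definition of the Estimator

Let $\hat u$ be the mean of the unbiased sample covariances between distinct items, computed from the first $\nu$ items and persons, and replaced by zero if negative. The difficult part is $\psi$. Put

$$h=\lfloor\nu/2\rfloor,\quad \ell=30\log h,\quad L=600\ell/h,\quad k=\lceil(\log h)/20\rceil,\quad g=\lfloor h/k\rfloor .$$

1. *Remove the strong factors.* Call the first $h$ items and persons the pilot, and let $A$ be their score matrix, with items as rows. Set the singular values of $A$ that are at most $\sqrt{8h\ell}$ to zero, and let $M$ be the Moore-Penrose inverse of the result. For each of the next $h$ items, let $a_i$ contain the scores of the pilot persons on that item. For each of the next $h$ persons, let $b_p$ contain that person's scores on the pilot items. Form the residuals
$$Y_{ip}=X_{ip}-a_i^{\top}Mb_p .$$
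The subtracted term is a pseudoskeleton approximation (Goreinov et al., 1997).

2. *Compute cycle averages.* Let $U_1$ be the mean of the $h^2$ squared residuals. Among these items and persons, take $k$ disjoint groups of $g$ items and $k$ disjoint groups of $g$ persons. With $\mathbf Y_{rs}$ the block of residuals of item group $r$ and person group $s$, define
$$U_j=g^{-2j}\operatorname{tr}\left(\mathbf Y_{11}\mathbf Y_{21}^{\top}\,\mathbf Y_{22}\mathbf Y_{32}^{\top}\cdots\mathbf Y_{jj}\mathbf Y_{1j}^{\top}\right),\qquad 2\le j\le k .$$

3. *Combine them.* With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, define coefficients $\phi_j$ by
$$\phi(s)=\frac{s+\frac L2\left(1-\mathcal T_k(1-2s/L)\right)}{k^2+1}=s+\sum_{j=2}^k\phi_js^j .$$
Let $\tilde\psi=U_1+\sum_{j=2}^k\phi_jU_j$, and let $\hat\psi$ be the point of $[0,1/4]$ nearest to $\tilde\psi$.

The estimator is $\hat\rho_*=\hat u/(\hat u+\hat\psi)$, and the predicted reliability at length $m$ is $SB(\hat\rho_*,m)$. No value of $d$ and no parametric model has to be supplied.

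### Accuracy and Optimality

**Theorem 1.** *Under the general assumptions, for every pool and every integer $d\ge0$,*

$$\mathbb E\,|\hat\rho_*-\rho_*|\le\frac{C}{u+\psi}\left(\frac{d}{\nu\log\nu}+\delta(d)+\frac1{\sqrt\nu}\right).$$

*Moreover, whatever the dimensionality,*

$$\mathbb E\,(\hat\rho_*-\rho_*)_+\le\frac{C}{(u+\psi)\sqrt\nu}.$$

*Both statements also hold with $SB(\rho(\boldsymbol S_m),1/m)$ in place of $\rho_*$, for any $m\ge\nu$.*

The idea is as follows. After step 1, the true part of the residuals has squared singular values $\mu_i\le L$. The statistic $U_1$ estimates $\psi+\sum_i\mu_i$, whereas for $j\ge2$ the statistic $U_j$ estimates $\sum_i\mu_i^j$ with no contribution from error variance. The bias of $\tilde\psi$ is therefore $\sum_i\phi(\mu_i)$. On $[0,L]$ the polynomial $\phi$ is nonnegative and at most $2L/k^2$, which has order $1/(\nu\log\nu)$.

**Theorem 2.** *Let $d\ge2$, and let $\mathcal P_d$ be the class of nondegenerate pools with at most $d$ linear factors. Under the general assumptions, with the infimum taken over all estimators,*

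$$c\left(\min\left\{1,\frac d{\nu\log\nu}\right\}+\frac1{\sqrt\nu}\right)\le\inf_{\hat\rho}\sup_{\mathcal P_d}\mathbb E\,|\hat\rho-\rho_*|\le C\left(\min\left\{1,\frac d{\nu\log\nu}\right\}+\frac1{\sqrt\nu}\right).$$

Together with Lemma 1 of the appendix, the two theorems give the following.

> **Corollary 1.** *As $\nu\to\infty$, a uniformly consistent estimator of $\rho_*$ over $\mathcal P_d$ exists if and only if $d=o(\nu\log\nu)$. The same holds for prediction of the rescaled reliability at any lengths $m\ge\nu$.*

> **Corollary 2.** *No estimator is uniformly consistent over all nondegenerate pools, even if $N=\infty$, although $\hat\rho_*$ is consistent for each fixed pool.*

The glb does not attain the optimal rate.

**Proposition 1.** *For all $n\ge4$ and $d\ge2$ there is a pool in $\mathcal P_d$ for which the glb, computed from the population covariance matrix of $\boldsymbol S_n$, satisfies*

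$$\mathbb E\left[SB\left(\rho(\boldsymbol S_n),\tfrac1n\right)-SB\left(\mathrm{glb},\tfrac1n\right)\right]\ge c\min\{1,d/n\}.$$

Thus, if $N\ge n$ and $n\le d=o(n\log n)$, the worst-case error of the rescaled glb stays away from zero while that of $\hat\rho_*$ vanishes. This failure extends to every coefficient below the glb, including coefficient alpha. It does not contradict the definition of the glb, because the guarantees of Theorem 1 concern averages over random forms.

## Theorem on the Number of Latent Traits

Let $\Theta$ now consist of $q$ independent standard normal traits. A pool is *monotone* if each $t(\omega,\cdot)$ is nondecreasing in each trait. It has *simple structure* if, in addition, each item depends on at most one trait. The multidimensional two-parameter logistic (2PL) pools simulated by Ellis (2023) have simple structure.

**Theorem 3.** *Under the general assumptions, let $n$, $N$, and $q$ vary with $\nu\to\infty$, and consider nondegenerate pools with $q$ independent standard normal traits.*

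*(a) If $N\ge n$, a uniformly consistent estimator of $\rho_*$ over the pools with simple structure exists if and only if $q=o(n\log n)$.*

*(b) If $q=o\big((\log\nu/\log\log\nu)^2\big)$, then $\hat\rho_*$ is uniformly consistent over the monotone pools.*

*(c) If $N$ is finite and $q\ge\lceil2\log_2(nN)\rceil^2$, no estimator is uniformly consistent over the monotone pools. For large $\nu$ there are then two such pools, one without measurement error and one with parallel items and $\rho_*\le1-c$, for which the total variation distance between the distributions of the score matrix tends to zero.*

Part (b) combines Theorem 1 with the low-degree approximation of monotone functions of Bshouty and Tamon (1996; see Harms & Yoshida, 2022, for continuous variables). Part (c) uses the random monotone functions of Talagrand (1996), which can be read as items that are solved by mastering any one of many combinations of skills.

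## Discussion

Ellis (2023) found that dimensionality is irrelevant to the form of the reliability curve of long random tests. The present results show that it decides whether that curve can be learned from one administration. For bounded, conditionally independent scores from nondegenerate pools, the boundary lies at $\nu\log\nu$ linear factors. Reliability can therefore be estimated beyond the Ledermann bound, and beyond the range in which the glb is consistent. Persons and items enter the rate symmetrically, so a shortage of one cannot be repaired by adding more of the other.

The number of latent traits is by itself a poor guide. Under simple structure it may exceed the number of items. If monotone items can combine traits freely, a number of order $(\log nN)^2$ already allows an error-free test to look like a fallible test of parallel items.

The theorems establish orders of magnitude. The constants in the estimator were chosen to keep the proofs short, and with these constants the cycle terms enter only at test lengths far beyond practical use. A version tuned for ordinary tests would need separate study. Furthermore, parts (b) and (c) of Theorem 3 leave a gap of a factor $(\log\log\nu)^2$, even when $n$ and $N$ are polynomially related.

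# Appendix

Four lemmas lead to Theorem 1, and a fifth prepares Theorem 2. Proposition 1 and Theorem 3 are proved last. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the order of quadratic forms.

For $u',\psi'\ge0$ with positive sum, the difference $D=u'/(u'+\psi')-\rho_*$ equals

$$\frac{\psi'(u'-u)+u'(\psi-\psi')}{(u'+\psi')(u+\psi)}.$$

Hence

$$|D|\le\frac{|u'-u|+|\psi'-\psi|}{u+\psi},\qquad D_+\le\frac{|u'-u|+(\psi-\psi')_+}{u+\psi}.\tag{1}$$

These bounds also hold if $u'=\psi'=0$.

**Lemma 1.** *For every $m$, $\mathbb E|SB(\rho(\boldsymbol S_m),1/m)-\rho_*|\le1/((u+\psi)\sqrt m)$. Furthermore, $\mathbb E|\hat u-u|\le C/\sqrt\nu$.*

**Proof of Lemma 1.** Variables in $[0,1]$ have standard deviation at most $1/2$. Therefore $|V_m-u|\le\operatorname{sd}(T_{\boldsymbol S_m}-T_\infty\mid\boldsymbol S_m)$. By independence of the items, the right side has mean square at most $1/(4m)$. Also $\mathbb E|\psi_m-\psi|\le1/(4\sqrt m)$. The first claim follows from (1).

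Before truncation, $\hat u$ is the average of the bounded terms $\frac12(X_{ip}-X_{ip'})(X_{i'p}-X_{i'p'})$ over $i\ne i'$ and $p\ne p'$. Each has mean $u$. Two terms are independent unless they share an item or a person, which happens for a fraction at most $C/\nu$ of the pairs. ∎

In Lemmas 2 to 4 it is assumed that $h$ is large enough that $L\le1$. For smaller $h$, Theorem 1 holds by the choice of $C$. The definitions then give $h\ge5$ and $gL\ge9$.

**Lemma 2.** *Let $z_1,\dots,z_h$ be i.i.d. in a separable Hilbert space, with $\|z_i\|\le B$ and $\Sigma=\mathbb E\,z_iz_i^*$. With probability at least $1-1/h$,*

$$h\Sigma\preceq2\Big(\sum_iz_iz_i^*+B^2\ell I\Big)\quad\text{and}\quad\sum_iz_iz_i^*\preceq\tfrac32h\Sigma+B^2\ell I .$$

**Proof of Lemma 2.** The following form of the matrix Bernstein inequality is used (Tropp, 2015, Theorem 7.3.1). If $Z$ is a sum of independent centred symmetric matrices of norm at most $b$, and $\mathbb EZ^2\preceq V\neq 0$, then for $s\ge\|V\|^{1/2}+b/3$,

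$$\mathbb P(\|Z\|\ge s)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\left(\frac{-s^2/2}{\|V\|+bs/3}\right).$$

Scale to $B=1$ and suppose first that the dimension is finite. Take $H=(h\Sigma+2\ell I)^{-1/2}$ and $Z=\sum_iH(z_iz_i^*-\Sigma)H$. One may use $b=1/(2\ell)$ and $V=(hH\Sigma H+\Pi)/(2\ell)$, where $\Pi$ is any projection of rank one. Then $1/(2\ell)\le\|V\|\le1/\ell$ and $\operatorname{tr}V/\|V\|\le h/(2\ell)+1\le h$. Consequently

$$\mathbb P(\|Z\|\ge1/2)\le8h\exp(-3\ell/26)\le1/h,$$

and $\|Z\|\le1/2$ gives both inequalities. In infinite dimensions, apply this on the spans of initial segments of an orthonormal basis. The resulting events decrease, and on their intersection the inequalities hold on the whole space. ∎

Now condition on the pilot, including its latent variables. The remaining items have i.i.d. labels $x_i=(R_i,a_i)$, and the remaining persons have i.i.d. labels $y_p=(\Theta_p,b_p)$, independent of the $x_i$. Integrals $dx$ and $dy$ refer to these conditional distributions. For $x=(\omega,a)$ and $y=(\theta,b)$, put

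$$w(x,y)=t(\omega,\theta)-a^{\top}Mb .$$

Then $Y_{ip}=w(x_i,y_p)+E_{ip}$. Given the labels, the errors $E_{ip}$ are independent, centred, and bounded by 1, with variances $v(R_i,\Theta_p)$. Let $\mathsf w:L^2(dy)\to L^2(dx)$ be the operator with kernel $w$.

Fix any $F_1,\dots,F_d$. Let $t_d(\omega,\cdot)$ be the projection of $T_\omega$ on the span of $1,F_1,\dots,F_d$, and put $\eta=\iint(t-t_d)^2\,dP\,dQ$.

**Lemma 3.** *There is an event $\mathcal E$, determined by the pilot and of probability at least $1-5/h$, on which*

$$\|\mathsf w\|^2\le L,\qquad\sup_x\int w^2dy\le9,\qquad\sup_y\int w^2dx\le9,\qquad\sup w^2\le100/L.$$

*Moreover, $\mathbb E(1_{\mathcal E}\operatorname{rank}M)\le d+1+h\eta/(2\ell)$.*

**Proof of Lemma 3.** Define $\mathsf a:\mathbb R^h\to L^2(dx)$ by $(\mathsf a\xi)(x)=a^{\top}\xi$, and define $\mathsf b:\mathbb R^h\to L^2(dy)$ likewise. Let $\mathsf a_0,\mathsf b_0,A_0$ be the versions of $\mathsf a,\mathsf b,A$ with true scores in place of observed scores. The errors are uncorrelated with variance at most $1/4$, so

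$$\|\mathsf a-\mathsf a_0\|\le\tfrac12,\qquad\|\mathsf b-\mathsf b_0\|\le\tfrac12.$$

Regard $L^2(P)$ and $L^2(Q)$ as subspaces of $L^2(dx)$ and $L^2(dy)$, and let $\mathsf t$ have kernel $t$. Then $\mathsf w=\mathsf t-\mathsf aM\mathsf b^*$.

Apply Lemma 2 four times: to the rows of $A$ given the pilot persons, to its columns given the pilot items, to the rows of $A-A_0$ given the pilot persons, and to the functions $T_{R_i}$. Except with probability $4/h$, this gives

$$h\,\mathsf a^*\mathsf a\preceq2(A^{\top}A+h\ell I),\qquad h\,\mathsf b^*\mathsf b\preceq2(AA^{\top}+h\ell I),\tag{2}$$

$$\|A-A_0\|^2\le2h\ell,\qquad h\,\mathsf t^*\mathsf t\preceq2(\mathsf b_0\mathsf b_0^*+\ell I).\tag{3}$$

In the singular basis of $A$, (2) and the definition of $M$ yield

$$\|\mathsf aM\|^2\le4/h,\qquad\|M\mathsf b^*\|^2\le4/h,\qquad\|(I-AM)\mathsf b^*\|^2\le18\ell.\tag{4}$$

Since $\|a\|,\|b\|\le\sqrt h$, the two integrals in the lemma are at most $(1+2)^2$. Since $\|M\|\le(8h\ell)^{-1/2}$, also $|w|\le1+\sqrt{75/L}\le10/\sqrt L$.

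For the operator norm, put

$$\mathsf G=(\mathsf b_0\mathsf b_0^*+\ell I)^{-1},\qquad\mathsf H=\mathsf t\,\mathsf G\,\mathsf b_0,\qquad\mathsf r=\mathsf t-\mathsf H\mathsf b_0^*=\ell\,\mathsf t\,\mathsf G.$$

These operators depend only on the pilot items. The second inequality in (3), which also depends only on these items, gives $\|\mathsf t\,\mathsf G^{1/2}\|^2\le2/h$. Hence $\|\mathsf H\|^2\le2/h$ and $\|\mathsf r\|^2\le2\ell/h$. The kernel of $\mathsf r$ is

$$r(\cdot,\theta)=t(\cdot,\theta)-\mathsf H\big(t(R_i,\theta)\big)_{i\le h},$$

which has $L^2(P)$ norm at most $1+\sqrt2<3$ for every $\theta$.

Let $\mathsf r_0:\mathbb R^h\to L^2(P)$ have columns $r(\cdot,\Theta_p)$, $p\le h$. A fifth application of Lemma 2, given the pilot items, shows that $\|\mathsf r_0\|^2\le3\ell+9\ell$, except with additional probability $1/h$. Let $\mathcal E$ be the event that this bound, (2), and (3) hold.

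By construction $\mathsf a_0=\mathsf HA_0+\mathsf r_0$. Thus $\mathsf a=\mathsf HA+\mathsf s$, where

$$\mathsf s=\mathsf r_0+(\mathsf a-\mathsf a_0)-\mathsf H(A-A_0),\qquad\|\mathsf s\|\le\sqrt{12\ell}+\tfrac12+2\sqrt\ell\le6\sqrt\ell .$$

Substitution gives

$$\mathsf w=\mathsf r+\mathsf H(\mathsf b_0-\mathsf b)^*+\mathsf H(I-AM)\mathsf b^*-\mathsf sM\mathsf b^* .$$

By (4), $\|\mathsf w\|\le(\sqrt2+1+6+12)\sqrt{\ell/h}\le\sqrt L$.

Finally, the matrix $A'=(t_d(R_i,\Theta_p))_{i,p\le h}$ has rank at most $d+1$. If singular value number $d+1+j$ of $A$ exceeds $\sqrt{8h\ell}$, then by Weyl's inequality and (3), singular value number $j$ of $A_0-A'$ exceeds $\sqrt{2h\ell}$. Hence, on $\mathcal E$,

$$\operatorname{rank}M\le d+1+\|A_0-A'\|_F^2/(2h\ell).$$

The squared Frobenius norm has expectation $h^2\eta$. ∎

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\mathsf w\mathsf w^*$, and put $\gamma=\sum_i\mu_i=\iint w^2$.

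**Lemma 4.** *Given a pilot in $\mathcal E$, $U_1$ has mean $\psi+\gamma$ and variance at most $C/h$. For $2\le j\le k$, $U_j$ has mean $\sum_i\mu_i^j$ and*

$$\operatorname{sd}(U_j)\le8^jL^{j-1}\sqrt{2L(\gamma+L)} .$$

**Proof of Lemma 4.** The mean of $U_1$ follows from $Y=w+E$. The conditional mean of $Y_{ip}^2$ given $x_i$, or given $y_p$, is at most 10. Thus two distinct squared residuals in the same row or column have covariance at most 100. Also $\mathbb EY_{ip}^4\le10\sup Y_{ip}^2\le1210/L\le Ch$. All other pairs are independent, so $\operatorname{var}(U_1)\le C/h$.

For $j\ge2$, arrange item group 1, person group 1, item group 2, …, person group $j$ as the $2j$ vertices of a cycle. Then $U_j$ is the average, over all choices of one index per vertex, of the product of the residuals on the edges. Different edges belong to different blocks. The errors therefore drop out of the mean, which equals $\operatorname{tr}(\mathsf w\mathsf w^*)^j$.

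Substitute $Y=w+E$ and expand $U_j=\sum_FU_{j,F}$, where $F$ is the set of edges at which the error is taken. Fix $F$, and consider two index choices that agree exactly on the vertex set $J$. Such pairs form a fraction at most $g^{-|J|}$ of all pairs. Their products are uncorrelated if $J$ is empty, or if an edge of $F$ has an endpoint outside $J$.

Otherwise $J$ cuts the cycle into $|J|$ arcs, and each edge of $F$ is an arc by itself. Integrating out the errors and the labels outside $J$ bounds the covariance by

$$I_{F,J}=\int\prod_{\text{arcs}}K(z,z'),$$

where $z,z'$ are the labels at the ends of the arc and the integral is over the labels in $J$. For an error arc, $K=v$. For any other arc of length $l$, $K$ is the square of the kernel of an alternating product of $l$ factors $\mathsf w$ and $\mathsf w^*$.

By Lemma 3 and the Cauchy-Schwarz inequality, every arc of length $l$ satisfies, in either direction,

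$$\sup_z\int K(z,z')\,dz'\le9L^{l-1},\qquad\sup K\le100L^{l-2}.\tag{5}$$

An arc that is not an error arc also satisfies

$$\iint K\le\gamma L^{l-1}.\tag{6}$$

There are three cases.

1. Suppose $|J|\ge2$ and some arc is not an error arc. Bound a different arc by its supremum, which opens the cycle into a path. Integrate from the ends of the path toward the first arc with (5), and finish with (6). Since the lengths add to $2j$, this gives $I_{F,J}\le100\cdot9^{|J|-2}\gamma L^{2j-|J|-1}$.

2. Suppose $|J|=1$. Then $F$ is empty. The diagonal of the kernel of $(\mathsf w\mathsf w^*)^j$, or of $(\mathsf w^*\mathsf w)^j$, lies in $[0,9L^{j-1}]$ and has integral at most $\gamma L^{j-1}$. So $I_{F,J}\le9\gamma L^{2j-2}$.

3. Suppose all arcs are error arcs. Then $|J|=2j$ and $I_{F,J}\le1$.

Because $gL\ge9$, in each case $g^{-|J|}I_{F,J}\le2(\gamma+L)L^{2j-1}$. Summing over the at most $4^j$ sets $J$ bounds the variance of $U_{j,F}$. Summing the standard deviations over the $4^j$ sets $F$ proves the lemma. ∎

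**Proof of Theorem 1.** For $s=L\sin^2\alpha$ one has $\phi(s)=L(\sin^2\alpha+\sin^2k\alpha)/(k^2+1)$. Since $|\sin k\alpha|\le k|\sin\alpha|$,

$$\frac{s}{k^2+1}\le\phi(s)\le\min\left\{s,\frac{2L}{k^2}\right\}\qquad(0\le s\le L).\tag{7}$$

The polynomial $\mathcal T_k(1-2x)$ has only positive roots, so its coefficients alternate in sign. Their absolute values add to $\mathcal T_k(3)\le6^k$. Hence $\sum_{j\ge2}|\phi_j|L^{j-1}\le6^k$.

Condition on a pilot in $\mathcal E$ and put $\beta=\sum_i\phi(\mu_i)\ge0$. By Lemma 4, $\tilde\psi$ has mean $\psi+\beta$. By (7), $\gamma\le(k^2+1)\beta$. Using also $48^{2k}\le Ch^{0.4}$,

$$\operatorname{var}(\tilde\psi)\le\frac Ch+C\,48^{2k}L(\gamma+L)\le C\left(\frac1h+\frac{\beta}{\sqrt h}\right).\tag{8}$$

Thus $\mathbb E|\tilde\psi-\psi|\le C(\beta+h^{-1/2})$.

It also follows that $\mathbb E(\psi-\tilde\psi)_+\le Ch^{-1/2}$. For $\beta\le h^{-1/2}$ this is implied by the preceding bound. For larger $\beta$, apply $(x-\beta)_+\le x^2/(4\beta)$ to $x=\psi+\beta-\tilde\psi$ and use (8).

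It remains to bound $\beta$. The kernel $w$ differs from $t-t_d$ by a kernel of rank at most $D=d+1+\operatorname{rank}M$. By the Eckart-Young theorem, $\sum_{i>D}\mu_i\le\eta$. So (7) gives $\beta\le2LD/k^2+\eta$, and Lemma 3 gives

$$\mathbb E(1_{\mathcal E}\beta)\le\frac{2L}{k^2}\left(2d+2+\frac{h\eta}{2\ell}\right)+\eta\le C\left(\frac{d+1}{h\log h}+\eta\right).$$

Since $\psi\in[0,1/4]$, replacing $\tilde\psi$ by $\hat\psi$ increases neither error, and the complement of $\mathcal E$ then contributes at most $5/(4h)$. Take the infimum over $F_1,\dots,F_d$, which replaces $\eta$ by $\delta(d)$. All claims now follow from (1) and Lemma 1. ∎

Two families of binary pools are used for the lower bounds. Let $G(z)=1/(1+\exp(-1.7z))$. For standard normal $Z$, the variable $G(Z)$ has mean $1/2$ and some variance $\tau^2\in(0,1/4)$. Take probabilities $\pi_1,\dots,\pi_K$ with sum $\pi\le1$. A *type* equals $s\ge1$ with probability $\pi_s$ and 0 with probability $1-\pi$.

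In both families, an item is *general* with probability $1/2$, independently of all types, and then has success probability $G(\Theta_0)$. Otherwise it is *specific*. Here and below, subscripts on $\Theta$ index independent standard normal traits.

- *Family I.* Each item has a type. A specific item of type $s\ge1$ has success probability $G(\Theta_s)$, and one of type 0 has success probability $1/2$. These are 2PL pools with simple structure and $K+1$ traits.
- *Family II.* Each person has a type, independent of $\Theta_0$, and each item has independent standard normal parameters $Z_1,\dots,Z_K$. A specific item has success probability $G(Z_s)$ for a person of type $s\ge1$, and $1/2$ for a person of type 0.

Use Family I if $n\le N$ and Family II otherwise. Then exactly $\nu$ sampled *units* (items or persons) carry a type. Partition them by putting units of the same nonzero type in one block, and each unit of type 0 in a block by itself.

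**Lemma 5.** *These pools belong to $\mathcal P_{K+1}$. Given the partition, the distribution of the score matrix does not depend on $K$ or $\pi_1,\dots,\pi_K$. Furthermore, $\rho_*=f(\pi,\chi)$, where $\chi=\sum_s\pi_s^2$ in Family I and $\chi=0$ in Family II, and $f$ is a fixed smooth function on $[0,1]^2$ with $\partial f/\partial\pi\ge c$ and $\partial f/\partial\chi\ge0$.*

**Proof of Lemma 5.** As factors take $G(\Theta_0)$ together with either the $G(\Theta_s)$ or the indicators of the nonzero person types. Direct computation gives

$$u=\frac{\tau^2}{4}(1+\chi),\qquad\psi=\frac14-\frac{\tau^2}2(1+\pi).$$

Thus $u+\psi\ge1/16$, and the claims about $f$ follow.

If a nonzero type occurs only once, each normal variable associated with it affects at most one score. Integrating it out makes that score a fair coin toss, exactly as for type 0. The nonzero types are interchangeable, so only the partition matters. ∎

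**Proof of Theorem 2.** The upper bound follows from Theorem 1 and the fact that the error is at most 1.

*The term $1/\sqrt\nu$.* Take $K=1$, with $\pi_1=1/2$ or $\pi_1=1/2+1/(8\sqrt\nu)$. The Kullback-Leibler divergence of the second distribution of the $\nu$ types from the first is at most $1/16$. By Pinsker's inequality and Lemma 5, the score matrices are within total variation distance $1/2$. The two values of $\rho_*$ differ by at least $c/\sqrt\nu$, and every estimator has mean absolute error at least a quarter of that difference in one of the two pools.

This proves the theorem if $\nu$ is bounded or $d<\sqrt\nu$. Assume from now on that $d\ge\sqrt\nu$ and that $\nu$ is large. All limits below are uniform in such $d$.

*Matching moments.* Put $r=\lceil10\log\nu\rceil$. Let $\xi_0,\dots,\xi_r$ be the points where $|\mathcal T_r|=1$, transported affinely from $[-1,1]$ to $[r^{-2}\log\nu,\ \log\nu]$. Lagrange interpolation gives weights $\lambda_i$ such that

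$$\sum_i\lambda_iH(\xi_i)=H(0)\quad\text{for every polynomial }H\text{ of degree at most }r.\tag{9}$$

The weights alternate in sign, as do the values $\pm1$ of the transported Chebyshev polynomial. Applying (9) to that polynomial gives

$$\sum_i|\lambda_i|=\mathcal T_r\left(\frac{r^2+1}{r^2-1}\right)=\frac12\left[\left(\frac{r+1}{r-1}\right)^r+\left(\frac{r-1}{r+1}\right)^r\right]\le5 .$$

Let $\lambda_i^\pm$ be the positive and negative parts of $\lambda_i$, and put $\Lambda^\pm=\sum_i\lambda_i^\pm$. Then $\Lambda^+-\Lambda^-=1$, so $\Lambda^\pm\le3$.

*Two priors.* Put $\Delta=\min\{1/3,\ d/(10^5\nu\log\nu)\}$. For each sign, generate a random pool as follows. Independently for each $i$, create a Poisson number of nonzero types, with mean $\Delta\nu\lambda_i^\pm/\xi_i$, and give each of them weight $\xi_i$. Give type 0 the weight $2\nu-\Delta\nu\Lambda^\pm$, which is at least $\nu$. The type probabilities are the weights divided by their total $W$.

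The expected number of nonzero types is at most $3\Delta\nu r^2/\log\nu\le363\Delta\nu\log\nu$. By Markov's inequality, $K+1\le d$ with probability at least .99.

The total weight of the nonzero types has mean $\Delta\nu\Lambda^\pm$ and variance at most $3\Delta\nu\log\nu=o((\Delta\nu)^2)$. Therefore

$$W/\nu=2+o_{\mathbb P}(\Delta),\qquad\pi=\Delta\Lambda^\pm/2+o_{\mathbb P}(\Delta),\qquad\chi\le(\log\nu)/\nu=o(\Delta).$$

By Lemma 5, $\rho_*=\rho^\pm+o_{\mathbb P}(\Delta)$, where $\rho^\pm=f(\Delta\Lambda^\pm/2,0)$ and $\rho^+-\rho^-\ge c\Delta$.

*Indistinguishability.* Given the pool, draw for each type an independent Poisson number of units, with its weight as mean, and shuffle all units. With probability tending to one there are at least $\nu$ units. Given this event and the pool, the first $\nu$ are an i.i.d. sample. Generate their score matrix.

Under either prior, by Poisson thinning, the numbers of blocks of size $j=1,2,\dots$ among all units are independent Poisson variables. With $H_j(x)=\exp(-x)x^{j-1}/j!$, their means are

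$$m_j^\pm=\Delta\nu\sum_i\lambda_i^\pm H_j(\xi_i)+1_{\{j=1\}}(2\nu-\Delta\nu\Lambda^\pm).$$

Hence $m_j^+-m_j^-=\Delta\nu\left[\sum_i\lambda_iH_j(\xi_i)-H_j(0)\right]$. Expand the $H_j$ in power series. By (9), the terms of degree at most $r$ cancel. The absolute coefficients of degree $D$, summed over $j$, total at most $2^D/D!$. Therefore

$$\sum_j|m_j^+-m_j^-|\le5\nu\sum_{D>r}\frac{(2\log\nu)^D}{D!}\le5\nu\exp(-r+2e\log\nu)\le5\nu^{-3}.$$

This bounds the total variation distance between the two distributions of the block counts. By Lemma 5, the block counts determine whether there are $\nu$ units and determine the distribution of the score matrix, in the same way under both priors.

*Conclusion.* Fix an estimator. Consider the event that there are at least $\nu$ units and the estimate lies on the wrong side of $(\rho^++\rho^-)/2$, assigning ties to the lower side. Under one of the priors this event has probability at least $1/2-o(1)$. Under that prior, with probability at least $.99-o(1)$, the pool has $K+1\le d$ and its $\rho_*$ is within $(\rho^+-\rho^-)/4$ of the corresponding $\rho^\pm$. For large $\nu$ both events occur with probability at least .48. Some pool with $K+1\le d$ therefore has mean absolute error at least $.12(\rho^+-\rho^-)\ge c\Delta$. ∎

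**Proof of Proposition 1.** Use Family I with $K=d-1$ and $\pi_s=1/\max(n,K)$, so that $\pi=\min\{1,K/n\}$. Call a specific item of nonzero type *isolated* if no other specific item in the form has its type. Item 1 is isolated with probability $(\pi/2)(1-\pi_1/2)^{n-1}\ge\pi/4$. Let $\zeta$ be the fraction of isolated items.

Isolated items are uncorrelated with all others. Counting their entire variance as error gives another admissible decomposition of the same covariance matrix. It has mean error variance $\psi_n+\tau^2\zeta$ and true-score variance at most $V_n$, and its reliability is at least the glb. The difference in the proposition is therefore at least

$$\frac{V_n}{V_n+\psi_n}-\frac{V_n}{V_n+\psi_n+\tau^2\zeta}\ge\tau^2V_n\zeta .$$

If $\alpha$ is the fraction of general items, then $V_n\ge\tau^2\alpha^2$. Given that item 1 is isolated, each other item is general with probability at least $1/2$, so the conditional mean of $\alpha^2$ is at least $1/16$. By exchangeability, $\mathbb E(\tau^2V_n\zeta)\ge\tau^4\pi/64$. ∎

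**Proof of Theorem 3.** Transform the traits to uniform variables $z_s=\Phi(\Theta_s)$. If $f:[0,1]\to[0,1]$ is nondecreasing, its oscillations on $r$ equal intervals add to at most 1. Replacing $f$ by its mean on each interval therefore gives a mean squared error of at most $1/(4r)$.

(a) Under simple structure it follows that $\delta(qr)\le1/(4r)$. If $q=o(n\log n)$, apply Theorem 1 with $r\to\infty$ sufficiently slowly. Conversely, for $N\ge n$ the proof of Theorem 2 with $d=q$ uses only pools of Family I, which have simple structure and at most $q$ traits.

(b) For $f$ as above and independent uniform $z,z'$,

$$\operatorname{var}f(z)\le\tfrac12\mathbb E|f(z)-f(z')|=2\operatorname{cov}(f(z),z).$$

Let $T_\omega=\sum_JT_{\omega,J}$ be the orthogonal ANOVA decomposition over subsets $J$ of the traits. Applying the inequality in each coordinate gives

$$\sum_J|J|\,\mathbb ET_{\omega,J}^2=\sum_s\mathbb E\operatorname{var}(T_\omega\mid z_{s'},\,s'\ne s)\le2\operatorname{cov}\Big(T_\omega,\sum_sz_s\Big)\le\sqrt q .$$

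Deleting the terms with $|J|>D$ thus costs at most $\sqrt q/D$ in mean square. Averaging over the $r$ intervals costs at most $1/(4r)$ per coordinate. These operations are commuting orthogonal projections, so their combined cost is at most the sum of the costs. Their common range is spanned by products of $D$ indicators of the form "$z_s$ lies in interval $j$", with repetitions allowed. Hence

$$\delta\big((qr)^D\big)\le\frac{\sqrt q}{D}+\frac q{4r}.$$

For a fixed integer $K$, take $D=\lceil K\sqrt q\rceil$ and $r=Kq$. The right side is at most $2/K$, and the hypothesis gives $D\log(qr)=o(\log\nu)$. By Theorem 1, the limit superior of the worst-case error is at most $C/K$. Let $K\to\infty$.

(c) Put $l=\lceil2\log_2(nN)\rceil$. For a person, let $B=\{s\le l^2:\Theta_s>0\}$. A *route* is a sequence of $l$ indices drawn uniformly with replacement from $\{1,\dots,l^2\}$, and the person masters it if all its indices are in $B$.

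In the first pool, an item consists of a Poisson number of independent routes, with mean $2^l$. It is answered correctly exactly when one of its routes is mastered. This pool is monotone and has $\psi=0$ and

$$T_\infty=1-\exp\big(-(2|B|/l^2)^l\big).$$

In the second pool, every item is binary with success probability $T_\infty$. These items are monotone and parallel.

By the central limit theorem, $T_\infty$ converges in distribution to $1-\exp(-\exp Z)$, with $Z$ standard normal. This limit exceeds .9 with probability above .15, and is below .31 with probability above .15. Its variance therefore exceeds $.15\times.59^2/2>1/50$, and both pools are eventually nondegenerate. The first has $\rho_*=1$. In the second, $\psi=\mathbb E\,T_\infty(1-T_\infty)$ has a positive limit, so $\rho_*\le1-c$.

To compare the score matrices, condition on the persons, with sets $B_1,\dots,B_N$. The routes of an item in the first pool form a Poisson process. On the routes mastered by more than one sampled person, replace this process by a separate independent copy for each person who masters them. The responses then become independent with success probabilities $T_\infty$, as in the second pool.

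A response can change only if the original process or one of the copies has a point among these shared routes. The total variation distance is thus at most

$$2nN^2\,2^l\,\mathbb E\big(|B_1\cap B_2|/l^2\big)^l .$$

The count $|B_1\cap B_2|$ is binomial with parameters $l^2$ and $1/4$. With $y=4|B_1\cap B_2|/l^2$, Hoeffding's lemma gives $\mathbb Ey^l\le\mathbb E\exp(l(y-1))\le e^2$. The distance is therefore at most $2e^2nN^22^{-l}\le2e^2/n$, which tends to zero. Since the two values of $\rho_*$ stay apart, no estimator is consistent in both pools. ∎
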